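\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\VVI}{VVI}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Bounded components of the Pareto solution sets of\\ monotone vector variational inequalities}
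\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hieu proved that a disconnected Pareto solution set of a monotone vector variational inequality on a polyhedral convex set has no bounded component. We show that this holds for all monotone problems on a closed convex set $K\subset\R^n$ if and only if $K$ is polyhedral at each of its non-extreme points. For symmetric monotone problems it holds on every closed convex set. We then determine how badly it can fail. A monotone problem with two criteria has at most three bounded components, and three can occur. With $d+2$ affine monotone criteria on a suitable compact convex set, the Pareto solution set can be the topological sum of a connected set and any prescribed $G_\delta$ subset of $\R^d$. In particular, three criteria allow continuum many bounded components.
\end{abstract}

\noindent\textbf{Keywords:} Monotone vector variational inequality; Pareto solution set; bounded component; local polyhedrality; proper Pareto solution

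\section{Introduction}

Vector variational inequalities (VVIs) go back to Giannessi \cite{G80}. The monotone ones include the optimality conditions of differentiable convex and of linear fractional vector optimization problems. The connectedness of their solution sets has been examined in \cite{Hieu,LKLY98,YL2000,YY2011}, mainly by scalarization.

For monotone affine VVIs on polyhedral convex sets, Yen and Yao \cite{YY2011} found that a disconnected solution set has only unbounded components. Hieu \cite{Hieu} extended this to continuous monotone operators. His theorems on the weak and the proper Pareto solution sets allow any closed convex constraint set $K$. His theorem on the Pareto solution set \cite[Theorem 4.4]{Hieu} requires $K$ to be polyhedral, so that all Pareto solutions are proper. He asked whether a disconnected Pareto solution set must be unbounded for general $K$ \cite[Question 5.1]{Hieu}. The later papers \cite{HKKS,Hieu26} carry the method over to quasi-convex and to convex polynomial vector optimization. They deal with images of scalarization maps, and do not decide this question.

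Here we find the exact range of \cite[Theorem 4.4]{Hieu}. Its conclusion holds for all monotone problems on $K$ if and only if $K$ is polyhedral at each non-extreme point (Theorem \ref{thm_K}). This class contains all planar closed convex sets and all finite intersections of polyhedral and strictly convex sets. On such sets the proper Pareto solutions of a monotone problem are dense in the Pareto solution set, a statement in the spirit of Arrow, Barankin and Blackwell \cite{ABB}. On \emph{every} other closed convex set we construct two monotone polynomial operators of degree at most two whose Pareto solution set is bounded and disconnected. Affine operators suffice if the set is semi-algebraic and contains no line. So the answer to Hieu's question is negative on every non-polyhedral closed convex cone, for instance. For symmetric monotone problems the answer is positive on all closed convex sets (Theorem \ref{thm_sym}).

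We also describe the extent of the failure, which changes abruptly between two and three criteria. The Pareto solution set of a bicriteria monotone problem has at most three bounded components, and this bound is sharp (Theorem \ref{thm_two}). In contrast, there are $d+2$ fixed affine monotone operators for which, as the compact convex constraint set varies, every $G_\delta$ subset of $\R^d$ appears, up to homeomorphism, as an open and closed proper subset of the Pareto solution set (Theorem \ref{thm_univ}). Since Pareto solution sets are always $G_\delta$ sets, this class cannot be enlarged.

Section \ref{sec_pre} fixes the notation and collects tools. Section \ref{sec_basic} studies the basic multifunction and the Pareto solutions that are not proper. The four theorems are proved in Section \ref{sec_main}. Section \ref{sec_ex} contains examples and two questions.

\section{Preliminaries}\label{sec_pre}

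Throughout, $K\subset\R^n$ is nonempty, closed and convex, and $F_1,\dots,F_m:K\to\R^n$ are continuous. We write
$$F(x)(v)=\big(\ip{F_1(x)}{v},\dots,\ip{F_m(x)}{v}\big).$$
Inequalities between vectors are componentwise. Put $\Delta=\{\xi\in\R^m_+:\sum_l\xi_l=1\}$ and $F_\xi=\sum_l\xi_lF_l$. For a single operator $G$, the problem $\VI(G,K)$ asks for $x\in K$ with $\ip{G(x)}{y-x}\ge0$ for all $y\in K$.

\begin{definition}
A point $x\in K$ is a \emph{Pareto solution} of $\VVI(F,K)$ if no $y\in K$ satisfies $F(x)(y-x)\in-\R^m_+\setminus\{0\}$. It is a \emph{weak Pareto solution} if no $y\in K$ satisfies $F(x)(y-x)\in-\inte\R^m_+$. It is a \emph{proper Pareto solution} if it solves $\VI(F_\xi,K)$ for some $\xi\in\ri\Delta$. The three solution sets are denoted by $\Sol(F,K)$, $\Sol^w(F,K)$ and $\Sol^{pr}(F,K)$.
\end{definition}

\begin{definition}
The problem is \emph{monotone} if $\ip{F_l(x)-F_l(y)}{x-y}\ge0$ for all $x,y\in K$ and all $l$. It is \emph{symmetric} if each $F_l$ is of class $C^1$ on a neighbourhood of $K$ and has a symmetric Jacobian matrix at each point of $K$.
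\end{definition}

The \emph{basic multifunction} $S$ assigns to $\xi\in\Delta$ the solution set $S(\xi)$ of $\VI(F_\xi,K)$. By \cite{LKLY98} (see also \cite[Theorem 2.1]{Hieu}),
\begin{equation}\label{scal}
\Sol^{pr}(F,K)=S(\ri\Delta)\subset\Sol(F,K)\subset\Sol^w(F,K)=S(\Delta).
\end{equation}
The graph of $S$ is closed. Its values are nonempty if $K$ is compact, and convex if the problem is monotone \cite{FaPa03}. If $B$ is a closed ball and $x\in K\cap\inte B$, then $x$ solves $\VI(G,K\cap B)$ if and only if it solves $\VI(G,K)$.

A component always means a connected component, and the empty set counts as connected. We shall use three classical results.
\begin{itemize}
\item \emph{Boundary bumping} \cite[Chapter 5]{Nadler}. If $X\subset\R^n$ is compact and connected and is not contained in the closed ball $B$, then every component of $X\cap B$ meets $\partial B$.
\item \emph{Browder's theorem} \cite{Browder}. If $X\subset\R^n$ is nonempty, compact and convex and $f:[0,1]\times X\to X$ is continuous, then $\{(s,x):f(s,x)=x\}$ has a connected subset meeting both $\{0\}\times X$ and $\{1\}\times X$.
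\item \emph{Curve selection} \cite[Proposition 8.1.13]{BCR}. If $\Gamma$ is semi-algebraic and $z\in\cl\Gamma$, then there is a curve $z(s)$, analytic near $s=0$, with $z(0)=z$ and $z(s)\in\Gamma$ for small $s>0$.
\end{itemize}

\begin{definition}
The set $K$ is \emph{polyhedral at} $x\in K$ if the cone of feasible directions $T_K(x)=\R_+(K-x)$ is polyhedral. No closure is taken here.
\end{definition}

For a convex cone $T$, put $T^*=\{a:\ip{a}{v}\ge0\ \forall v\in T\}$. The next two lemmas are forms of the characterizations of polyhedral cones due to Mirkil \cite{Mirkil} and Klee \cite{Klee}. We prove them in the form needed below.

\begin{lemma}\label{lem_local}
A closed convex cone $N$ that is polyhedral at every point of $N\setminus(-N)$ is polyhedral.
\end{lemma}

\begin{proof}
Let $L=N\cap(-N)$ and suppose that $N\ne L$. The pointed cone $N\cap L^\perp$ has a compact base $C=N\cap M$, where $M$ is an affine hyperplane of $L^\perp$ missing the origin. For $x\in C$, the cone $T_C(x)=T_N(x)\cap(M-x)$ is polyhedral. Hence there is a polytope $C'$ with $x\in C'\subset C\subset x+T_{C'}(x)$. The sets $C'$ and $x+T_{C'}(x)$ agree near $x$, so some neighbourhood of $x$ contains no extreme point of $C$ except possibly $x$. By compactness, $C$ has finitely many extreme points. Thus $N=L+\R_+C$ is polyhedral.
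\end{proof}

\begin{lemma}\label{lem_ab}
Let $T\ni0$ be a convex cone, not necessarily closed, that is not polyhedral. Then there are $a\in T^*$ and $b\in(T\cap a^\perp)^*$ with $b\notin T^*+\R a$.
\end{lemma}

\begin{proof}
Suppose not. Then $N=T^*$ satisfies
\begin{equation}\label{dual}
N+\R a=(T\cap a^\perp)^*\qquad\forall a\in N.
\end{equation}
In particular, $N+\R a$ is closed for every $a\in N$.

Every closed convex cone $N$ with the latter property is polyhedral, by downward induction on $\dim(N\cap(-N))$. Indeed, for $a\in N\setminus(-N)$, the closed cone $T_N(a)=N+\R a$ has a larger lineality space. It inherits the property, because $N+\R a+\R a'=N+\R(a+a')$ for $a'\in N$. So it is polyhedral, and Lemma \ref{lem_local} applies to $N$.

It follows that $\cl T=N^*$ is polyhedral. Each $v\in\cl T$ therefore lies in the relative interior of a face $(\cl T)\cap a^\perp$ with $a\in N$. Dualizing \eqref{dual} shows that this face equals $\cl(T\cap a^\perp)$. A convex set contains the relative interior of its closure, so $v\in T$. Hence $T=\cl T$ is polyhedral, a contradiction.
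\end{proof}

\section{Basic multifunctions and improper solutions}\label{sec_basic}

In this section $\VVI(F,K)$ is monotone. The first proposition is essentially \cite[Theorems 4.1--4.3]{Hieu}. We include a short proof by truncation.

\begin{proposition}\label{prop_D}
Let $D\subset\Delta$ be convex. If $S(D)$ has a bounded component $\A$, then $S(D)=\A$ and $S(\xi)\neq\emptyset$ for all $\xi\in D$.
\end{proposition}

\begin{proof}
Fix $\xi^0\in D$ and $x^0\in\A\cap S(\xi^0)$, and let $\xi\in D$. Take closed balls $B,B'$ with $\A\subset\inte B$ and $B\subset\inte B'$. Let $X$ be the union of the solution sets of $\VI(F_\eta,K\cap B')$ over $\eta\in[\xi^0,\xi]$. These sets are the nonempty convex values of a multifunction with compact graph, so $X$ is compact and connected.

We have $x^0\in X\cap B\subset S(D)$. The component of $x^0$ in $X\cap B$ thus lies in $\A$ and misses $\partial B$. By boundary bumping, $X\subset B$, and hence $X\subset\A$. Consequently $\emptyset\ne S(\xi)\cap B'\subset\A$. As $B'$ can be arbitrarily large, $S(\xi)\subset\A$.
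\end{proof}

To a Pareto solution $\bar x$ we attach the closed set
$$H(\bar x)=\{x\in K:F(x)(x-\bar x)\le0\}.$$
For $x\in H(\bar x)$ and $z\in[\bar x,x]$, monotonicity gives
$$F(\bar x)(x-\bar x)\le F(z)(x-\bar x)\le F(x)(x-\bar x)\le0.$$
The first vector vanishes because $\bar x$ is a Pareto solution. Therefore
\begin{equation}\label{flat}
F(z)(x-\bar x)=0\qquad\forall x\in H(\bar x),\ \forall z\in[\bar x,x].
\end{equation}
In particular, $H(\bar x)$ is star-shaped about $\bar x$.

\begin{proposition}\label{prop_H}
Let $\bar x\in\Sol(F,K)$.
\begin{description}
\item[\rm(a)] If $K$ is polyhedral at some point of $H(\bar x)$, then $\bar x$ is proper.
\item[\rm(b)] If $H(\bar x)$ is bounded, then $H(\bar x)\cup\Sol^{pr}(F,K)$ has a connected subset that meets both $H(\bar x)$ and $\Sol^{pr}(F,K)$.
\end{description}
\end{proposition}

\begin{proof}
(a) Let $K$ be polyhedral at $z\in H(\bar x)$. By \eqref{flat}, $F(\bar x)(y-z)=F(\bar x)(y-\bar x)$ for all $y\in K$. So the cone $F(\bar x)(T_K(\bar x))=F(\bar x)(T_K(z))$ is polyhedral, hence closed. It misses the compact convex set $-\Delta$. Strict separation gives a linear form $\ip{\xi}{\cdot}$ that is nonnegative on the cone and negative on $-\Delta$. After normalization, $\xi\in\ri\Delta$ and $\bar x\in S(\xi)$.

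(b) Choose a closed ball $B$ with $H(\bar x)\subset\inte B$. Put $g_l(x)=\ip{F_l(x)}{x-\bar x}$ and $g_l^+=\max\{g_l,0\}$, and let
$$\Phi_\varepsilon(x)=\sum_{l=1}^m\big(\varepsilon+g_l^+(x)\big)F_l(x),\qquad\varepsilon\ge0.$$
If $x$ solves $\VI(\Phi_\varepsilon,K\cap B)$, then testing with $y=\bar x$ gives
$$\sum_l g_l^+(x)^2\le-\varepsilon\sum_l g_l(x).$$
The left-hand side vanishes only on $H(\bar x)$, so it is bounded away from zero on the compact set $K\cap\partial B$. Hence there is $\varepsilon_0>0$ such that all solutions with $0\le\varepsilon\le\varepsilon_0$ lie in $\inte B$. Those with $\varepsilon>0$ are proper Pareto solutions, and those with $\varepsilon=0$ lie in $H(\bar x)$.

The solutions are the fixed points of $x\mapsto\Pi(x-\Phi_\varepsilon(x))$, where $\Pi$ is the metric projection onto $K\cap B$. Apply Browder's theorem on $[0,\varepsilon_0]\times(K\cap B)$ and project the resulting connected set to $K$.
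\end{proof}

For $m=2$, put $I_1=\Sol(F,K)\cap S(1,0)$ and $I_2=\Sol(F,K)\cap S(0,1)$. The lexicographic cone $\Lambda=\{p\in\R^2:p_1>0\}\cup(\{0\}\times\R_+)$ is convex, contains $\R^2_+$, and satisfies $\Lambda\cap(-\Lambda)=\{0\}$. For $x\in K$, the definitions give
\begin{equation}\label{lex}
x\in I_1\iff F(x)(y-x)\in\Lambda\quad\forall y\in K.
\end{equation}

\begin{proposition}\label{prop_I}
If $m=2$, then $I_1$ and $I_2$ are convex.
\end{proposition}

\begin{proof}
It suffices to treat $I_1$. Let $x^0,x^1\in I_1$. The vectors $F(x^0)(x^1-x^0)$ and $F(x^1)(x^0-x^1)$ lie in $\Lambda$, and their sum is $\le0$ by monotonicity. So both vanish.

Let $x=\theta_0x^0+\theta_1x^1$ be a convex combination, let $y\in K$, and put $y_s=x+s(y-x)$ for $0<s\le1$. Then
$$F(y_s)(y_s-x^i)\ge F(x^i)(y_s-x^i)=sF(x^i)(y-x^i),\qquad i=0,1.$$
Add these inequalities with weights $\theta_i$, divide by $s$, and let $s\to0$. This gives
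$$F(x)(y-x)\ge\theta_0F(x^0)(y-x^0)+\theta_1F(x^1)(y-x^1).$$
The right-hand side lies in $\Lambda$, hence so does the left-hand side. By \eqref{lex}, $x\in I_1$.
\end{proof}

\section{Bounded components}\label{sec_main}

We consider in turn the roles of the constraint set, of symmetry, and of the number of criteria.

\subsection{Constraint sets}

\begin{lemma}\label{lem_constr}
Suppose that $K$ fails to be polyhedral at some non-extreme point. Then there are polynomial operators $F_1,F_2$ of degree at most two, monotone on $K$, such that
\begin{description}
\item[\rm(a)] $\Sol^w(F,K)$ is bounded and $\Sol^{pr}(F,K)$ is nonempty;
\item[\rm(b)] some nonempty open and closed subset $J$ of $\Sol(F,K)$ contains no proper solution.
\end{description}
If $K$ is semi-algebraic and contains no line, then $F_1,F_2$ can be chosen affine and monotone on $\R^n$.
\end{lemma}

\begin{proof}
After a translation and a dilation, $K$ contains $\pm e$ for a unit vector $e$, and $T=T_K(0)$ is not polyhedral. We set $\kappa=1$ to prove the general assertion and $\kappa=0$ to prove the affine one. In the second case we replace $e$ by $-e$, if necessary, so that $e$ is not a recession direction of $K$.

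Take $a,b$ from Lemma \ref{lem_ab}. As $\pm e\in T$, both are orthogonal to $e$. Since $b\notin T^*$, the cone $T$ is not contained in $a^\perp$, so $\ip{a}{y^0}>0$ for some $y^0\in K$. Adding a multiple of $a$ to $b$, we also arrange that $\ip{b}{y^0}>0$.

Write $x=u+te$ with $u\perp e$, and put $\alpha=\ip{a}{u}$ and $\beta=\ip{b}{u}$. Note that $\alpha\ge0$ on $K$. Define
\begin{align*}
F_1(x)&=u+ta-\alpha e+\kappa\,(2t\alpha e-t^2a),\\
F_2(x)&=u-a+tb-\beta e+\kappa\,(2t\alpha e-t^2a).
\end{align*}
The linear maps $x\mapsto ta-\alpha e$ and $x\mapsto tb-\beta e$ are skew-symmetric, and expansion gives
$$\ip{F_l(x)-F_l(x')}{x-x'}=\|u-u'\|^2+\kappa(\alpha+\alpha')(t-t')^2.$$
This proves the monotonicity claims. Testing $\VI(F_\xi,K)$ with $y=0$ yields
\begin{equation}\label{key}
\|u\|^2+(\kappa t^2-\xi_2)\alpha\le0\qquad\forall x\in S(\xi).
\end{equation}

\emph{Step 1: solutions on the line $\R e$.} The vector
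$$F_\xi(te)=(\xi_1t-\xi_2-\kappa t^2)a+\xi_2tb$$
is orthogonal to $e$. So a point $te\in K$ belongs to $S(\xi)$ if and only if $F_\xi(te)\in T^*$. For $t\le0$, pairing with $y^0$ shows that this forces $\xi_2=0$. For $t>0$ it forces $\xi_2=0$ because $b\notin T^*+\R a$. Together with \eqref{key}, this gives
\begin{equation}\label{line}
S(1,0)=\{te\in K:t-\kappa t^2\ge0\},\qquad S(\xi)\cap\R e=\emptyset\quad\text{if }\xi_2>0.
\end{equation}

Let $x=te\in S(1,0)$. If $t-\kappa t^2=0$, then $F_1(x)=0$ and $x\notin S(0,1)$, so $x$ is not a Pareto solution. Suppose that $t-\kappa t^2>0$. Any $y\in K$ with $\ip{F_1(x)}{y-x}=0$ then lies in $a^\perp$, so $\ip{F_2(x)}{y-x}=t\ip{b}{y}\ge0$. By \eqref{lex}, $x$ is a Pareto solution. Thus
$$J:=\Sol(F,K)\cap\R e=\{te\in K:t-\kappa t^2>0\}.$$
This set contains $e/2$, is closed in $\Sol(F,K)$, and contains no proper solution.

\emph{Step 2: boundedness.} Let $x\in S(\xi)$. By \eqref{key}, $\|u\|\le\|a\|$. Suppose that $\kappa=1$. If $u=0$, then $0\le t\le1$ by \eqref{line}. If $u\ne0$, then \eqref{key} gives
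\begin{equation}\label{small}
t^2<\xi_2.
\end{equation}
Suppose that $\kappa=0$. Then $t$ is bounded above, since $u$ is bounded and $e$ is not a recession direction. It is bounded below because
$$0\le\ip{F_\xi(x)}{y^0-x}=t\ip{\xi_1a+\xi_2b}{y^0}+O(1)$$
uniformly on the graph of $S$, and the coefficient of $t$ has a positive minimum on $\Delta$.

In both cases $\Sol^w(F,K)$ is bounded and nonempty. Proposition \ref{prop_D} with $D=\Delta$ now gives (a).

\emph{Step 3: $J$ is open in $\Sol(F,K)$.} Otherwise there are $x^k\in S(\xi^k)\setminus\R e$ converging to a point $t_0e\in J$, where $t_0>0$. By \eqref{line} and the closedness of the graph of $S$, we have $\xi^k_2>0$ and $\xi^k_2\to0$. For $\kappa=1$ this contradicts \eqref{small}.

Let $\kappa=0$. By the Tarski--Seidenberg theorem, the set
$$\Gamma=\{(\lambda,x):\lambda>0,\ x\text{ solves }\VI(F_1+\lambda F_2,K)\}$$
is semi-algebraic. Its closure contains $(0,t_0e)$. Select an analytic curve $(\lambda(s),x(s))$ that starts at this point and lies in $\Gamma$ for small $s>0$. With $\gamma=\alpha+\lambda\beta$, we have
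$$(F_1+\lambda F_2)(x)=(1+\lambda)u+(t-\lambda)a+\lambda tb-\gamma e.$$
Testing with $y=\pm e$ gives
$$|\gamma|+\|u\|^2\le\lambda\alpha.$$
For $s>0$ we have $u\ne0$ by \eqref{line}, and so $\alpha>0$. Let $p\ge1$ and $q\ge1$ be the orders of vanishing of $\alpha$ and $\lambda$ at $s=0$. The analytic functions $\gamma$ and $\|u\|^2$ are then $O(s^{p+q})$, and their derivatives are $O(s^{p+q-1})$.

For fixed $s>0$, the function $s'\mapsto\ip{(F_1+\lambda(s)F_2)(x(s))}{x(s')}$ has a local minimum at $s'=s$. Hence
$$(1+\lambda)\ip{u}{\dot u}+(t-\lambda)\dot\alpha+\lambda t\dot\beta-\gamma\dot t=0,$$
which can be rewritten as
$$t\dot\lambda\beta=(1+\lambda)\ip{u}{\dot u}-\lambda\dot\alpha+t\dot\gamma-\gamma\dot t=O(s^{p+q-1}).$$
On the other hand, $\lambda\beta=\gamma-\alpha$ has order exactly $p$, while $\dot\lambda/\lambda\sim q/s$ and $t\to t_0>0$. So $t\dot\lambda\beta$ has order exactly $p-1$. This contradiction proves (b).
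\end{proof}

\begin{theorem}\label{thm_K}
For a nonempty closed convex set $K\subset\R^n$, the following are equivalent:
\begin{description}
\item[\rm(a)] $K$ is polyhedral at each of its non-extreme points.
\item[\rm(b)] For every monotone $\VVI(F,K)$, either $\Sol(F,K)$ is connected or all its components are unbounded.
\item[\rm(c)] For every monotone $\VVI(F,K)$, the set $\Sol^{pr}(F,K)$ is dense in $\Sol(F,K)$.
\item[\rm(d)] If $F_1,F_2$ are polynomial operators of degree at most two, monotone on $K$, and $\Sol(F,K)$ is bounded, then $\Sol(F,K)$ is connected.
\end{description}
If $K$ is semi-algebraic and contains no line, the equivalence persists when {\rm(d)} is restricted to affine operators.
\end{theorem}

\begin{proof}
If (a) fails, then Lemma \ref{lem_constr} refutes (b), (c) and (d). Under the additional assumptions on $K$ it also refutes the affine version of (d). Since (b) implies (d), it remains to derive (b) and (c) from (a).

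Let $\bar x$ be a Pareto solution that is not proper. If $H(\bar x)$ contained a point $x\ne\bar x$, it would contain the non-extreme point $(\bar x+x)/2$ of $K$, contrary to Proposition \ref{prop_H}(a). So $H(\bar x)=\{\bar x\}$. By Proposition \ref{prop_H}(b), some connected subset of $\{\bar x\}\cup\Sol^{pr}(F,K)$ contains both $\bar x$ and a proper solution. This proves (c), and it shows that
\begin{equation}\label{meets}
\text{every component of }\Sol(F,K)\text{ meets }\Sol^{pr}(F,K).
\end{equation}

Suppose that $\Sol(F,K)$ has a bounded component. By \eqref{meets}, this component contains a component of $\Sol^{pr}(F,K)$, which is bounded too. Proposition \ref{prop_D} with $D=\ri\Delta$ shows that $\Sol^{pr}(F,K)$ is connected. By \eqref{meets} again, so is $\Sol(F,K)$.
\end{proof}

\subsection{Symmetric problems}

The skew-symmetric terms in Lemma \ref{lem_constr} cannot be avoided. The reason is the paramonotonicity of symmetric monotone operators (see \cite{Iusem}).

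\begin{theorem}\label{thm_sym}
Let $\VVI(F,K)$ be symmetric and monotone, with $K$ any nonempty closed convex set. Then either $\Sol(F,K)$ is connected or all its components are unbounded.
\end{theorem}

\begin{proof}
Let $V$ be the linear span of $K-K$. The symmetric matrix $DF_l(z)$ is positive semidefinite on $V$ for $z\in\ri K$, and by continuity for all $z\in K$.

Let $\bar x\in\Sol(F,K)$ and $x\in H(\bar x)$. Differentiating \eqref{flat} gives $\ip{DF_l(z)(x-\bar x)}{x-\bar x}=0$ on $[\bar x,x]$. Hence $DF_l(z)(x-\bar x)\perp V$ there, and so $F_l(x)-F_l(\bar x)\perp V$. With \eqref{flat}, this yields
\begin{equation}\label{same}
F(x)(y-x)=F(\bar x)(y-\bar x)\qquad\forall y\in K.
\end{equation}
Thus the connected set $H(\bar x)$ lies in $\Sol(F,K)$.

Now let $\A$ be a bounded component of $\Sol(F,K)$ and let $x^0\in\A$. Suppose that $H(\bar x)$ is unbounded for some Pareto solution $\bar x$. Being closed and star-shaped, it contains a ray $\bar x+\R_+v$ with $v\ne0$. For $y\in K$ and $s>0$, monotonicity and \eqref{same} give
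$$F(y)(\bar x+sv-y)\le F(\bar x+sv)(\bar x+sv-y)=F(\bar x)(\bar x-y).$$
Letting $s\to\infty$, we get $F(y)(v)\le0$ for all $y\in K$. Since $v$ is a recession direction of $K$, it follows that $x^0+\R_+v\subset H(x^0)\subset\A$, which is impossible.

So every $H(\bar x)$ is bounded, and Proposition \ref{prop_H}(b) gives \eqref{meets}. The last paragraph of the proof of Theorem \ref{thm_K} then shows that $\Sol(F,K)$ is connected.
\end{proof}

\subsection{The number of criteria}

The next two constructions use an affine problem with an isolated improper solution. Let
$$K_0=\{x\in[-1,1]^4:x_2^2\le x_1\},$$
$$P_1(x)=(\tfrac12,\,0,\,x_3,\,0),\qquad P_2(x)=(0,\,-1-x_4,\,x_4-1,\,x_2-x_3).$$
Both operators are monotone on $\R^4$, the linear part of $P_2$ being skew-symmetric. Put $x^*=(0,0,0,1)$ and $E=\{x\in K_0:x_4=0\text{ or }x_2=1\}$. The set $E$ is closed and does not contain $x^*$.

\begin{lemma}\label{lem_P}
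The problem $\VVI(P,K_0)$ has the following properties.
\begin{description}
\item[\rm(a)] For $0<\lambda\le1$, the only solution of $\VI(P_1+\lambda P_2,K_0)$ is $(\lambda^2,\lambda,\lambda,0)$.
\item[\rm(b)] $S(\xi)\subset E$ whenever $\xi_2>0$.
\item[\rm(c)] $S(1,0)=\{(0,0,0,t):|t|\le1\}$, $I_1=\{x^*\}$, and $I_2\ne\emptyset$.
\end{description}
\end{lemma}

\begin{proof}
For $\lambda\ge0$, the problem $\VI(P_1+\lambda P_2,K_0)$ splits into the conditions
$$x_1=x_2^2,\qquad x_2=\min\{1,\lambda(1+x_4)\},\qquad x_3=\min\{1,\lambda(1-x_4)\},$$
$$(x_2-x_3)(y_4-x_4)\ge0\qquad\forall y_4\in[-1,1].$$
If $x_2\ne x_3$, the first line gives $(x_2-x_3)x_4>0$, and the second line fails at $y_4=0$. So the second line can be replaced by $x_2=x_3$. For $\lambda>0$, this means that $x_4=0$ or $\lambda(1-|x_4|)\ge1$. We obtain (a), the formula for $S(1,0)$, and (b) for $\xi_1>0$.

Let $x\in S(0,1)$. If $x_4>-1$, then $x_2=1$. If $x_4=-1$, then $x_3=1$ and $x_2-x_3\ge0$, so again $x_2=1$. This completes (b).

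For $x=(0,0,0,t)$ we have
$$P(x)(y-x)=\big(\tfrac12y_1,\ -(1+t)y_2+(t-1)y_3\big).$$
On $K_0$, the equality $y_1=0$ implies $y_2=0$ and leaves $y_3\in[-1,1]$ free. By \eqref{lex}, $x\in I_1$ if and only if $t=1$. Finally, $(1,1,1,0)$ belongs to $S(\frac12,\frac12)\cap S(0,1)$, hence to $I_2$.
\end{proof}

\begin{theorem}\label{thm_two}
The Pareto solution set of a monotone VVI with two criteria has at most three bounded components. The bound is attained by affine operators on a compact convex set.
\end{theorem}

\begin{proof}
By \eqref{scal}, $\Sol(F,K)=\Sol^{pr}(F,K)\cup I_1\cup I_2$. By Proposition \ref{prop_I}, each of $I_1,I_2$ meets at most one component. By Proposition \ref{prop_D}, a bounded component that meets $\Sol^{pr}(F,K)$ contains all of it. This proves the bound.

For sharpness, take $K=K_0\times K_0$ and
$$F_1(x,x')=(P_1(x),P_2(x')),\qquad F_2(x,x')=(P_2(x),P_1(x')).$$
Let $S,I_1,I_2$ now refer to $\VVI(P,K_0)$. The basic multifunction of $\VVI(F,K)$ is $\xi\mapsto S(\xi_1,\xi_2)\times S(\xi_2,\xi_1)$. Condition \eqref{lex} holds on the product if and only if it holds on each factor, since $\Lambda$ is a convex cone and the factors can be varied separately. Therefore
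$$\Sol(F,K)=(I_1\times I_2)\cup(I_2\times I_1)\cup\Sol^{pr}(F,K).$$
By Lemma \ref{lem_P}, these three sets are nonempty and lie, respectively, in the pairwise disjoint compact sets $\{x^*\}\times E$, $E\times\{x^*\}$ and $E\times E$. Hence there are three bounded components.
\end{proof}

Every Pareto solution set is a $G_\delta$ set. Indeed, its complement in $K$ is the projection of the $\sigma$-compact set $\{(x,y)\in K\times K:F(x)(y-x)\in-\R^m_+\setminus\{0\}\}$. The next theorem shows that this is the only topological restriction on a part that splits off from a bounded Pareto solution set.

\begin{theorem}\label{thm_univ}
For every $d\ge1$ there are affine monotone operators $F_1,\dots,F_{d+2}$ on $\R^{d+6}$ with the following property. For every $G_\delta$ set $Z\subset\R^d$ there is a compact convex set $K$ such that $\Sol(F,K)$ is the disjoint union of two relatively closed subsets, one nonempty and connected, the other homeomorphic to $Z$.
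\end{theorem}

\begin{proof}
Let $\Sigma\subset\R^d$ be a $d$-dimensional simplex with vertices $c^1,\dots,c^{d+1}$. Write the points of $\R^{d+6}$ as $(x,w)$, where $x\in\R^4$ and $w=(\sigma,\rho,\delta)\in\R^d\times\R\times\R$. The operators
\begin{align*}
F_l(x,w)&=\big(P_1(x),\ (-2c^l,\,1,\,\delta)\big),\qquad l=1,\dots,d+1,\\
F_{d+2}(x,w)&=\big(P_1(x)+P_2(x),\ (\sigma,\,\rho,\,\delta-1)\big)
\end{align*}
are affine and monotone.

Since $\R^d$ is homeomorphic to $\inte\Sigma$, we may suppose that $Z\subset\Sigma$. Write $\Sigma\setminus Z=\bigcup_{k\ge1}C_k$ with $C_k$ closed, and put $h=\sum_k2^{-k}\mathbf 1_{C_k}$. The function $h:\Sigma\to[0,1]$ is upper semicontinuous and vanishes exactly on $Z$. So
$$K_Z=\conv\{(\sigma,\|\sigma\|^2,\delta):\sigma\in\Sigma,\ 0\le\delta\le h(\sigma)\}$$
is the convex hull of a compact set, and is compact. Take $K=K_0\times K_Z$. The problem $\VI(F_\xi,K)$ splits into a problem in $x$ and a problem in $w$. The operator of the former is $P_1+\xi_{d+2}P_2$.

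\emph{Weights with $\xi_{d+2}>0$.} By Lemma \ref{lem_P}(a), the problem in $x$ has a unique solution, and this solution has $x_4=0$. The problem in $w$ is strongly monotone, so it also has a unique solution. Thus $S$ is single-valued on $D=\{\xi\in\Delta:\xi_{d+2}>0\}$. It is continuous there, since its graph is closed and $K$ is compact. The set
$$X_0=\Sol(F,K)\cap S(D)$$
lies between the nonempty connected set $S(\ri\Delta)$ and its closure. Hence $X_0$ is nonempty and connected.

\emph{Weights with $\xi_{d+2}=0$.} Put $c=\sum_{l\le d+1}\xi_lc^l$, which ranges over $\Sigma$, and $w_c=(c,\|c\|^2,0)$. The affine function
$$\varphi_c(w)=\rho-2\ip{c}{\sigma}+\|c\|^2$$
equals $\|\sigma-c\|^2$ on the set generating $K_Z$. So $\varphi_c\ge0$ on $K_Z$, and
\begin{equation}\label{face}
\{w\in K_Z:\varphi_c(w)=0\}=\{(c,\|c\|^2,\delta):0\le\delta\le h(c)\}.
\end{equation}
The operator of the problem in $w$ is $(-2c,1,\delta)$, and $w_c$ is a solution. For any solution $w$, testing with $w_c$ gives $\varphi_c(w)+\delta^2\le0$, so $w=w_c$. By Lemma \ref{lem_P}(c), $S(\xi)$ consists of the points $(x,w_c)$ with $x=(0,0,0,t)$ and $|t|\le1$. We decide which of them are Pareto solutions.

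If $t<1$, move $x$ to $(0,0,1,t)$ and keep $w_c$. If $h(c)>0$, keep $x$ and move $w_c$ to $(c,\|c\|^2,h(c))$. In either case the first $d+1$ criteria vanish on the displacement and the last one is negative. So $(x,w_c)$ is not a Pareto solution.

Let $t=1$ and $h(c)=0$, and suppose that $F(x^*,w_c)(y-x^*,w'-w_c)\le0$ for some $(y,w')\in K$. Taking the scalar product with $\xi$ gives $\frac12y_1+\varphi_c(w')\le0$. Hence $y_1=y_2=0$, and $w'=w_c$ by \eqref{face}. Since $P_1(x^*)=(\frac12,0,0,0)$ and $P_2(x^*)=(0,-2,0,0)$, all criteria vanish on this displacement. So $(x^*,w_c)$ is a Pareto solution.

By \eqref{scal}, we conclude that $\Sol(F,K)=X_0\cup X_1$, where
$$X_1=\{(x^*,w_c):c\in Z\}$$
is homeomorphic to $Z$. Both parts are relatively closed, because $x_4=0$ on $X_0$ and $x_4=1$ on $X_1$.
\end{proof}

\begin{remark}
Take $d=1$ and let $Z$ be a finite set or the Cantor set. Then three affine monotone criteria on compact convex subsets of $\R^7$ produce any positive finite number of components, as well as continuum many. By Theorem \ref{thm_two}, the number $d+2$ cannot be lowered when $d=1$. In all these problems the weak and the proper Pareto solution sets are connected, by Proposition \ref{prop_D}.
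\end{remark}

\section{Examples and open questions}\label{sec_ex}

\subsection{Examples}

\begin{example}
Condition (a) of Theorem \ref{thm_K} holds for polyhedral sets. It holds for closed strictly convex sets, whose non-extreme points are relatively interior. It holds when $\dim K\le2$, since the cone of feasible directions at a non-extreme point is then a line, a closed half-plane or a plane.

The condition also passes to nonempty finite intersections. Indeed, a non-extreme point $x$ of $K\cap K'$ is non-extreme in both sets, and $T_{K\cap K'}(x)=T_K(x)\cap T_{K'}(x)$. Thus \cite[Theorem 4.4]{Hieu} extends to all sets defined by finitely many affine and strictly convex inequalities.
\end{example}

\begin{example}
No nonzero point of a convex cone is extreme. By Lemma \ref{lem_local}, a closed convex cone therefore satisfies condition (a) only if it is polyhedral. The Lorentz cone in $\R^n$, $n\ge3$, and the cone of positive semidefinite matrices of order at least two are non-polyhedral and semi-algebraic, and contain no line. So each of them carries a bicriteria monotone VVI with affine operators whose Pareto solution set is bounded and disconnected. The theorem of Yen and Yao on Pareto solution sets does not extend to these cones.
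\end{example}

\begin{example}\label{ex_cyl}
The cylinder $K=\{x\in\R^3:x_1^2+x_2^2\le1\}$ violates condition (a). Nevertheless, if $F_1,\dots,F_m$ are affine and monotone and $\Sol(F,K)$ is bounded, then $\Sol(F,K)$ is connected. So the degree two in Theorem \ref{thm_K}(d) is optimal, and the assumption about lines in its affine version cannot be dropped.

By Proposition \ref{prop_D}, it suffices to show that each improper Pareto solution $\bar x$ is a limit of proper ones. If $H(\bar x)=\{\bar x\}$, this follows from Proposition \ref{prop_H}(b). Otherwise $H(\bar x)$ contains a segment starting at $\bar x$. By Proposition \ref{prop_H}(a), this segment misses $\inte K$, so it lies on the boundary line $\bar x+\R e$, where $e=(0,0,1)$.

Let $a$ be the inner unit normal along this line, and let $b$ be a unit vector orthogonal to $a$ and $e$. Along the line, the cone of feasible directions is $\{v:\ip{a}{v}>0\}\cup\R e$. By \eqref{flat} and affinity,
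$$F_l(\bar x+te)=\phi_l(t)a+\psi_l(t)b\qquad\forall t\in\R,$$
with affine maps $\phi,\psi:\R\to\R^m$.

Since $\bar x$ is a Pareto solution, no vector $\phi(0)+s\psi(0)$ with $s\in\R$ lies in $-\R^m_+\setminus\{0\}$. Since $\bar x$ is improper, the closed cone $\R_+\phi(0)+\R\psi(0)$ meets $-\Delta$, by the separation argument of Proposition \ref{prop_H}(a). After a change of the sign of $b$ if necessary, we get $\psi(0)\in\R^m_+\setminus\{0\}$. Letting $s\to-\infty$, we then find an index $j$ with $\psi_j(0)=0<\phi_j(0)$.

If $\psi_j\equiv0$, then every point $\bar x+te$ with $\phi_j(t)>0$ is a Pareto solution, contrary to boundedness. So $\psi_j(t)<0$ for all $t$ of one sign. For small $t$ of that sign, the weights
$$\eta_j=\sum_{l\ne j}\psi_l(t),\qquad\eta_l=-\psi_j(t)\quad(l\ne j)$$
are positive, and $\sum_l\eta_lF_l(\bar x+te)$ is a positive multiple of $a$. Hence these points $\bar x+te$ are proper solutions, as required.
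\end{example}

\subsection{Open questions}

Example \ref{ex_cyl} and Theorem \ref{thm_univ} suggest the following problems.

\begin{question}
On which closed convex sets is every bounded Pareto solution set of a monotone VVI with affine operators connected? Theorem \ref{thm_K} gives the answer for semi-algebraic sets that contain no line.
\end{question}

\begin{question}
For $d\ge2$, can the number $d+2$ of criteria in Theorem \ref{thm_univ} be lowered if the dimension of the ambient space is allowed to grow?
\end{question}

\end{document}
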